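# Equivalence of second order optimality conditions for bang–singular controls and their bang–bang approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second order conditions for a regular bang–bang control can be checked in the finite-dimensional problem induced by its switching times. We prove that induced problems also decide the optimality of controls with singular arcs. The system is smooth and control-affine, and the control set is a polytope. The reference extremal is normal and has finitely many regular bang arcs and regular singular arcs of order one, the latter along edges of the polytope. Suppose that its second variation $\Omega$ is nondegenerate, and assign to each singular arc a large number $N_j$ of switchings, of suitable parity. Then a fixed uniform neighborhood of the trajectory contains exactly one such bang–bang trajectory that is stationary in its induced problem. Its Hessian is nondegenerate on the critical subspace and has the same Morse index as $\Omega$. Hence the extremal is a strong local minimum if and only if these stationary points satisfy the second order sufficient conditions of nonlinear programming. We also locate every switching time and expand the cost in even powers of the $1/N_j$. For degenerate $\Omega$ we obtain sharp bounds on the index. If the first or last arc is singular, the end values of the control are prescribed, and existence is proved for $\max N_j\le c\,(\min N_j)^2$.

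**Keywords:** bang–bang control, singular arc, induced optimization problem, second order conditions, Morse index, glancing hypersurfaces.

## 1. Introduction

The optimality of a regular bang–bang control can be tested in the *induced problem*, in which only the switching times and the initial state are varied. Agrachev, Stefani and Zezza (2002) showed that second order sufficient conditions in this problem yield a strong local minimum. Osmolovskii and Maurer (2005, 2007) identified the Hessian of its Lagrangian with the quadratic form of Milyutin and Osmolovskii (1998). Agrachev and Motta (2026) have extended second order tests to piecewise regular extremals, a class that excludes singular arcs.

With singular arcs, the second variation $\Omega$ is defined on an infinite-dimensional space. Conditions in terms of $\Omega$ go back to Goh (1966) and Dmitruk (1977). For concatenations of bang and singular arcs see Poggiolini and Stefani (2011), Aronna, Bonnans, Dmitruk and Lotito (2012), and Agrachev and Beschastnyi (2018). Vossen (2010) introduced an induced problem in which the singular control is given by a feedback law. Its Hessian sees only a fixed finite-dimensional part of $\Omega$.

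We ask whether purely bang–bang induced problems see all of $\Omega$. A singular arc can be approximated by fast switching; see, e.g., Sager, Bock and Diehl (2012). This says little about the stationary points of the resulting nonconvex problems, whose dimension tends to infinity. The usual bang–bang optimality tests do not apply to these points either. As we shall see, they violate the minimum principle, and the coefficient $D^i(H)$ is negative at every inserted switching.

Nevertheless, the equivalence of the quadratic forms persists. Under the regularity and normality assumptions (A1)–(A4) of Section 2, every stationary bang–bang trajectory $\mathcal T$ in a fixed uniform neighborhood of the extremal satisfies
$$\operatorname{ind}\Omega\le\operatorname{ind}\Omega_{\mathcal T}\le\operatorname{ind}\Omega_{\mathcal T}+\operatorname{nul}\Omega_{\mathcal T}\le\operatorname{ind}\Omega+\operatorname{nul}\Omega ,$$
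whatever its number of switchings (Theorem 8.1). Here $\Omega_{\mathcal T}$ is the Hessian of the induced problem on its critical subspace. If $\Omega$ is nondegenerate, these trajectories are classified by their numbers of switchings (Theorem 6.1), and the Hessian at any one of them decides whether the extremal is a strong local minimum (Theorem 8.2). The size of the neighborhood is not estimated. Singular arcs of higher order, and faces of the control set of dimension greater than one, are not treated.

The proofs rest on an analogy with billiards: a singular arc is a gliding ray, and the stationary bang–bang trajectories are the broken rays near it. We borrow the coordinates of Lazutkin (1973) and the normal form for pairs of involutions of Melrose (1976); see also Hörmander (1985), Appendix C.4. Our expansion of the cost corresponds to that of Marvizi and Melrose (1982) for lengths of billiard orbits. Its leading term resembles the formulas of McClure and Vitale (1975) for inscribed polygons. Related local models for Pontryagin extremals were studied by Kupka (1987). Propositions 3.3 and 5.2 are variants of known sufficiency and shooting results; see the papers on concatenations cited above and Aronna, Bonnans and Martinon (2013). We prove them in the form needed here. To our knowledge, the classification and the index theorem are new.

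Section 2 contains the notation and assumptions. In Section 3 we simplify $\Omega$ by a change of coordinates. Section 4 describes the switching points near a singular arc. In Section 5 all induced problems are reduced to one shooting equation of fixed dimension, which yields the classification in Section 6. Section 7 treats coercive $\Omega$. In Section 8 we prove the equivalence of the quadratic forms, admit singular end arcs and give two examples.

## 2. Basic notations for bang–singular control problems

### 2.1. The main problem

The *main problem* (P) is to minimize $J(p)$, where $p=(x_0,x_1)=(x(0),x(T))$, subject to
$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad u(t)\in U,\qquad K(p)=0. \tag{1}$$
Here $x(t)\in\mathbb R^n$, $K(p)\in\mathbb R^{d(K)}$, and $U$ is a compact convex polytope. We write $(\mathrm P_c)$ for the problem with the constraint $K(p)=c$. Integral costs, free end times and endpoint inequalities can be brought to this form by adding state variables. The assumptions then refer to the transformed problem.

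Let $\hat{\mathcal T}=(\hat x,\hat u)$ be admissible. It is a *strong local minimum* if it minimizes $J$ among admissible trajectories with $\|x-\hat x\|_\infty$ small. We assume throughout that the data are $C^\infty$ on open sets containing $\hat p$ and the graph of $\hat x$, and that $B$ has full column rank on this graph. Put $H=\psi f$ and $l=J+\beta K$, and let $(\hat\beta,\hat\psi)$ satisfy
$$-\dot\psi=H_x,\qquad\psi(0)=-l_{x_0},\qquad\psi(T)=l_{x_1} \tag{2}$$
along $\hat{\mathcal T}$. Unless another trajectory is specified, derivatives are evaluated along this extremal. We write $m=(t,x,\psi)$ and $\hat m(t)=(t,\hat x(t),\hat\psi(t))$.

**(A1)** The control $\hat u(t)$ minimizes $H(\hat m(t),\cdot)$ on $U$. There are disjoint closed intervals $\Delta_j=[\theta_j^-,\theta_j^+]\subset(0,T)$, $j=1,\dots,s$, in increasing order, such that for $t\in\Delta_j$ the set of minimizers is an edge $[v_j^0,v_j^1]$ of $U$. For all other $t\in[0,T]$ it is a single vertex.

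We write $j\in\mathcal B$ if $\Delta_j$ is a point $\theta_j$, and $j\in\mathcal S$ otherwise. The $\Delta_j$ with $j\in\mathcal S$ are the singular arcs, and we assume $\mathcal S\neq\emptyset$.

Fix points $0=t_0<\dots<t_s=T$ such that $\Delta_j$ is interior to the *window* $W_j=[t_{j-1},t_j]$. On $W_j$ we have $\hat u=v_j^0+\hat\alpha(t)(v_j^1-v_j^0)$. We label the vertices so that $\hat\alpha=0$ before $\Delta_j$. The value of $\hat\alpha$ after $\Delta_j$ is denoted by $e_j\in\{0,1\}$. The index $j$ is omitted when the window is clear.

For a function $h(m)$ let $\vec h=h_\psi\partial_x-h_x\partial_\psi$. With $H_i=H(\cdot,v^i)$, $i=0,1$, put
$$g=B(v^1-v^0),\qquad\sigma=\psi g,\qquad X_i=\partial_t+\vec H_i,\qquad G=X_1-X_0=\vec\sigma . \tag{3}$$
The values of $g$ and $\sigma$ along the extremal are $\hat g(t)$ and $\hat\sigma(t)$. Since $G\sigma=0$, we may define
$$\rho=X_0\sigma=X_1\sigma,\qquad b_i=X_i\rho,\qquad\kappa=b_0-b_1=-G\rho . \tag{4}$$

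**(A2)** For $j\in\mathcal B$ we have $D^j(H):=-\rho(\hat m(\theta_j))>0$.

**(A3)** For $j\in\mathcal S$ we have $b_0>0>b_1$ on $\hat m(\Delta_j)$.

Near a singular arc define
$$\alpha=\frac{b_0}{\kappa},\qquad X=X_0+\alpha G,\qquad\omega=\big(\kappa\alpha^2(1-\alpha)^2\big)^{1/3},\qquad A_j=\int_{\Delta_j}\omega(\hat m(t))\,dt . \tag{5}$$
On the arc, $\sigma=\rho=0$ and $\dot\rho=b_0-\hat\alpha\kappa=0$. Hence $\hat\alpha=\alpha(\hat m)$, and $\hat m$ is an integral curve of $X$. Thus (A3) means that the strict generalized Legendre–Clebsch condition $\kappa>0$ holds and that $0<\hat\alpha<1$ on the closed arc.

### 2.2. The quadratic form

A *smooth variation* is a solution $\bar x$ of
$$\dot{\bar x}=f_x\bar x+\bar\alpha\hat g,\qquad[\bar x]^j=\hat g(\theta_j)\bar\xi_j\quad(j\in\mathcal B). \tag{6}$$
Here $[\,\cdot\,]^j$ is the jump at $\theta_j$, the $\bar\xi_j$ are real numbers, and $\bar\alpha$ is smooth with compact support in the interiors of the singular arcs. Let $\bar p=(\bar x(0),\bar x(T))$, and let $\bar x^j_{av}$ be the mean of the one-sided limits at $\theta_j$. The second variation is
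$$\Omega(\bar x)=\langle l_{pp}\bar p,\bar p\rangle+\sum_{j\in\mathcal B}\big(D^j(H)\bar\xi_j^2+2[H_x]^j\bar x^j_{av}\bar\xi_j\big)+\int_0^T\big(\langle H_{xx}\bar x,\bar x\rangle+2\bar\alpha\sigma_x\bar x\big)dt . \tag{7}$$

**(A4)** The map $\bar x\mapsto K'\bar p$ takes the smooth variations onto $\mathbb R^{d(K)}$.

Let $\mathcal Z$ be the completion of the space of smooth variations in the norm $(|\bar p|^2+\|\bar x\|_2^2)^{1/2}$. We shall see that $\Omega$ extends continuously to $\mathcal Z$. The *critical subspace* is $\mathcal K=\{\bar x\in\mathcal Z:K'\bar p=0\}$. The index $\operatorname{ind}\Omega$ is the largest dimension of a subspace of $\mathcal K$ on which $\Omega$ is negative definite. The nullity $\operatorname{nul}\Omega$ is the dimension of the kernel of $\Omega|_{\mathcal K}$. We call $\Omega$ *coercive* if it dominates a positive multiple of the squared norm on $\mathcal K$.

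### 2.3. The induced problems

A trajectory $\mathcal T$ is *bang–bang* if its control is piecewise constant, with values in the vertices of $U$ and finitely many switchings. Keep the sequence of vertices fixed and vary $\zeta=(x_0,\tau_1,\dots,\tau_k)$, where $0<\tau_1<\dots<\tau_k<T$ are the switching times. The *induced problem* is
$$J(p(\zeta))\to\min,\qquad\mathcal G(\zeta):=K(p(\zeta))=0 .$$
Its Lagrangian is $L=l(p(\zeta))$, where for the moment $l=\beta_0J+\beta K$.

An admissible $\mathcal T$ is *stationary* if $L_\zeta=0$ for some $(\beta_0,\beta)\ne0$. It is *normal* if $\mathcal G'$ is onto. For a normal stationary $\mathcal T$ we take $\beta_0=1$ and denote by $\Omega_{\mathcal T}$ the restriction of $L_{\zeta\zeta}$ to $\ker\mathcal G'$.

We use two results of Osmolovskii and Maurer (2007), Section 4 and Theorem 8.2. Neither requires the minimum principle. First, if $\psi$ solves the adjoint equation along $\mathcal T$ with $\psi(T)=l_{x_1}$, then
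$$L_{x_0}=l_{x_0}+\psi(0),\qquad L_{\tau_i}=-[H]^i . \tag{8}$$
Second, if $L_\zeta=0$, then $\langle L_{\zeta\zeta}\bar\zeta,\bar\zeta\rangle$ is the form (7) written along $\mathcal T$, with $\bar\alpha=0$, $\bar\xi_i=-\bar\tau_i$ and the sum over all switchings. There $D^i(H)$ is minus the time derivative at $\tau_i$ of the difference between the new and the old Hamiltonian.

For a smooth variation, let $p^\epsilon$ be the endpoints of the trajectory with initial state $\hat x(0)+\epsilon\bar x(0)$, switching times $\theta_j-\epsilon\bar\xi_j$ and singular control $\hat\alpha+\epsilon\bar\alpha$. Then
$$l(p^\epsilon)=l(\hat p)+\tfrac12\epsilon^2\Omega(\bar x)+o(\epsilon^2). \tag{9}$$
Indeed, regard $\epsilon$ as a constant state, and regard the smooth vector fields used on the successive arcs as the vertices of a new control simplex. The trajectory is then bang–bang, and the adjoint variable of $\epsilon$ vanishes because $\hat\sigma\bar\alpha=0$. The two quoted results give (9).

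Let $\mathcal N$ be the set of vectors $N=(N_1,\dots,N_s)$ of positive integers with $N_j=1$ for $j\in\mathcal B$ and $N_j\equiv e_j\pmod 2$ for $j\in\mathcal S$. Put $\underline N=\min_{j\in\mathcal S}N_j$. A bang–bang trajectory has *type* $N$ if, on each $W_j$, its control starts with $v_j^0$ and switches $N_j$ times between $v_j^0$ and $v_j^1$.

Assumptions (A1)–(A4) are in force from now on.

## 3. The quadratic form in adapted coordinates

### 3.1. Adapted coordinates

**Proposition 3.1** *After a smooth time-dependent change of the state variables near the graph of $\hat x$, equal to the identity near $t=0$ and $t=T$, each $g_j$ is independent of $x$ for $t$ near $\Delta_j$.*

*Proof.* Let $\tilde x(t)$ be a smooth curve equal to $\hat x$ on $\Delta_j$, and let $\tilde g(t)=g(t,\tilde x(t))\neq0$. Put
$$\Phi_j(t,z)=\exp\big(\eta\,g(t,\cdot)\big)(z-\eta\tilde g),\qquad\eta=\langle\tilde g,z-\tilde x\rangle/|\tilde g|^2 .$$
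Then $(\Phi_j)_z\tilde g=g(t,\Phi_j)$. Moreover, $\Phi_j(t,\cdot)$ fixes $\tilde x(t)$ and has the identity as its derivative there. Take cutoff functions $0\le\chi_j(t)\le1$ equal to one near $\Delta_j$. If their supports are close enough to the $\Delta_j$, then $x=z+\sum_j\chi_j(\Phi_j-z)$ is the required change of variables. ■

Such a change preserves the induced problems and the functions $\sigma,\rho,b_i$. By (9) it also preserves $\Omega$. We use these coordinates in all proofs. Near $\Delta_j$ we now have
$$\sigma_x=0,\qquad G=g\,\partial_x,\qquad\kappa=\langle H_{xx}g,g\rangle , \tag{10}$$
and (7) becomes
$$\Omega(\bar x)=\langle l_{pp}\bar p,\bar p\rangle+\sum_{j\in\mathcal B}D^j(H)\bar\xi_j^2+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt . \tag{11}$$

### 3.2. The Goh transformation

Take $\bar x_0\in\mathbb R^n$, $\bar\xi\in\mathbb R^s$ and $y\in L^2(\bigcup\Delta_j)$. Extend $y$ to $W_j$ by $0$ before $\Delta_j$ and by $\bar\xi_j$ after it. Define $\bar x$ on each window by
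$$\bar x=w+y\hat g,\qquad\dot w=f_xw+(f_x\hat g-\dot{\hat g})y, \tag{12}$$
with $\bar x(0)=\bar x_0$ and $\bar x$ continuous at the points $t_j$.

**Proposition 3.2** *The map $(\bar x_0,\bar\xi,y)\mapsto\bar x$ is an isomorphism onto $\mathcal Z$, and $\|\bar x\|_2$ is an equivalent norm on $\mathcal Z$. The form $\Omega$ is continuous and differs from $\sum_{j\in\mathcal S}\int_{\Delta_j}\kappa y^2dt$ by a compact form. Consequently, $\operatorname{ind}\Omega$ and $\operatorname{nul}\Omega$ are finite, and $\Omega$ is coercive if and only if both vanish.*

*Proof.* The smooth variations correspond to a dense set of triples, with $\bar\alpha=\dot y$ on the singular arcs. The maps to $\bar x\in L^2$ and to $\bar p$ are bounded, and the map to $w\in L^2$ is compact.

If $\bar x=0$, then $|y|\le C|w|$, and Gronwall's inequality gives $w=0$ and $y=0$ window by window. So the map is injective. The norm of the triple is at most $C(\|\bar x\|_2+\|w\|_2+|\bar x_0|+|\bar\xi|)$. By injectivity, the three compact terms can be dropped at the price of a larger constant. The assertions on $\Omega$ follow from (10)–(12). ■

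### 3.3. Strong minimum

Let $(x,u)$ be a trajectory close to $\hat x$. Put $\delta x=x-\hat x$ and $\delta p=p-\hat p$. Write $u=\sum_v\lambda_v(t)v$ as a measurable convex combination of vertices. On $W_j$,
$$u-\hat u=\delta\alpha\,(v^1-v^0)+\tilde u,\qquad\delta\alpha=\lambda_{v^1}(1-\hat\alpha)-\lambda_{v^0}\hat\alpha,\qquad\tilde u=\sum_{v\ne v^0,v^1}\lambda_v(v-\hat u).$$
We have $|\delta\alpha|\le1$, and (A1) gives a constant $c_1>0$ with
$$E:=\int_0^T\hat\psi B(t,\hat x)(u-\hat u)\,dt\ \ge\ \int_0^T|\hat\sigma||\delta\alpha|\,dt+c_1\|\tilde u\|_1 . \tag{13}$$

By (2), $l_p\delta p=\int_0^T\big(H(t,x,\hat\psi,u)-H(t,\hat x,\hat\psi,\hat u)-H_x\delta x\big)dt$. In the Taylor expansion of this integrand, the mixed term $\hat\psi(B(t,x)-B(t,\hat x))(u-\hat u)$ has integral $O(\|\delta x\|_\infty E)$. This is because $g(t,x)=\hat g$ near $\Delta_j$, while $|\hat\sigma|$ is bounded below on the rest of $W_j$. Therefore
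$$l(p)-l(\hat p)=E+\tfrac12\langle l_{pp}\delta p,\delta p\rangle+\tfrac12\int_0^T\langle H_{xx}\delta x,\delta x\rangle dt+O\big(\|\delta x\|_\infty(E+|\delta p|^2+\|\delta x\|_2^2)\big). \tag{14}$$

**Proposition 3.3** *If $\hat{\mathcal T}$ is a strong local minimum, then $\operatorname{ind}\Omega=0$. If $\Omega$ is coercive, then $\hat{\mathcal T}$ is a strict strong local minimum.*

*Proof.* Since $\mathcal K$ has finite codimension, smooth variations are dense in it. If $\operatorname{ind}\Omega>0$, choose a smooth $\bar x\in\mathcal K$ with $\Omega(\bar x)<0$. By (A4) and the implicit function theorem, $\epsilon\bar x$ can be corrected by $O(\epsilon^2)$ in a finite-dimensional space of smooth variations so that $K=0$. By (9), the cost then decreases.

Now let $\Omega$ be coercive. Suppose that there are admissible $x^k\ne\hat x$ with $J(p^k)\le J(\hat p)$ and $x^k\to\hat x$ uniformly. Since $B$ has full column rank, $u^k\to\hat u$ weakly\*. On $W_j$ put $y^k=\int_{t_{j-1}}^t\delta\alpha^k$ and $w^k=\delta x^k-y^k\hat g$, and let
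$$\gamma_k^2=|\delta x^k(0)|^2+\sum_jy^k(t_j-0)^2+\|y^k\|_2^2+E_k .$$
Then $0<\gamma_k\to0$. The pair $(w^k,y^k)$ satisfies the differential equation in (12) with a remainder whose $L^1$ norm is $O(\|\delta x^k\|_\infty\|\delta x^k\|_1+E_k)$. Gronwall's inequality gives $\|w^k\|_\infty=O(\gamma_k)$, so this remainder is $o(\gamma_k)$.

Pass to a subsequence such that
$$\delta x^k(0)/\gamma_k\to\bar x_0,\qquad y^k(t_j-0)/\gamma_k\to\bar\xi_j,\qquad\bar y^k:=y^k/\gamma_k\to y\ \text{ weakly in }L^2 .$$
Then $w^k/\gamma_k$ converges uniformly to the solution $w$ of (12). By (13), $\bar y^k$ converges uniformly on compact subsets of $W_j\setminus\Delta_j$, to $0$ on the left and to $\bar\xi_j$ on the right. Hence $\bar x=w+y\hat g$ belongs to $\mathcal Z$. Since $\delta p^k/\gamma_k\to\bar p$, it belongs to $\mathcal K$.

Let $j\in\mathcal B$. A density on a half-line with values in $[0,1]$ and mass $M$ has first moment at least $M^2/2$. Since $|\hat\sigma|\sim D^j(H)|t-\theta_j|$, it follows from (13) that $\bar y^k$ is bounded on $W_j$. It therefore converges there strongly in $L^2$. Moreover, $\delta\alpha^k$ has opposite signs on the two sides of $\theta_j$. On one side, within any fixed distance of $\theta_j$, its mass is thus at least $\gamma_k(|\bar\xi_j|-o(1))$. Summing over $j$, we get
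$$\liminf E_k/\gamma_k^2\ \ge\ \tfrac12\sum_{j\in\mathcal B}D^j(H)\bar\xi_j^2 . \tag{15}$$

Near the singular arcs we have $\langle H_{xx}g,g\rangle\ge\kappa_0>0$, and elsewhere $\bar y^k$ converges strongly. Dividing (14) by $\gamma_k^2$ gives
$$0\ge\tfrac12\Omega(\bar x)+\Big(E_k/\gamma_k^2-\tfrac12\sum_{j\in\mathcal B}D^j(H)\bar\xi_j^2\Big)+\tfrac12\kappa_0\|\bar y^k-y\|_2^2+o(1).$$
By (15) and coercivity, $\bar x=0$. Then $\bar x_0=0$, $\bar\xi=0$, $\|\bar y^k\|_2\to0$ and $E_k/\gamma_k^2\to0$. This contradicts the definition of $\gamma_k$. ■

## 4. Switching points near a singular arc

In this section $j\in\mathcal S$ is fixed. We omit it also from $A_j$, $e_j$ and $N_j$.

### 4.1. Two involutions

Near $\hat m(\Delta)$ consider
$$S=\{\sigma=0\},\qquad\Sigma=\{\sigma=\rho=0\}.$$
Since $g\ne0$, $G\sigma=0$ and $G\rho\ne0$, these are manifolds of dimensions $2n$ and $2n-1$. The field $X$ is tangent to $\Sigma$.

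Since $b_i\ne0$, the equation $\int_0^1\rho(\exp(\lambda hX_i)m)\,d\lambda=0$ has a unique small solution $h=h_i(m)$, which is smooth in $m$. Multiplied by $h$, its left side is the increment of $\sigma$. Thus
$$\iota_i(m)=\exp\big(h_i(m)X_i\big)m,\qquad m\in S,$$
is the other nearby point at which the $X_i$-trajectory through $m$ meets $S$. The maps $\iota_0,\iota_1$ are smooth involutions of $S$ that fix $\Sigma$.

Taylor's formula gives $\rho+b_ih_i/2+(X_ib_i)h_i^2/6=O(\rho^3)$, and therefore
$$h_i=-\frac{2\rho}{b_i}+O(\rho^2),\qquad\rho\circ\iota_i=-\rho\Big(1+\frac{h_i\,X_ib_i}{3b_i}+O(\rho^2)\Big). \tag{16}$$

### 4.2. Normal form

Put $\eta_0=-1$ and $\eta_1=1$. The symbol $O(r^\infty)$ denotes a term that is $O(|r|^k)$ for every $k$. For a smooth function of $r$ and other variables, the same then holds for all derivatives.

**Proposition 4.1** *There are coordinates $(r,\varphi,z)\in\mathbb R\times\mathbb R\times\mathbb R^{2n-2}$ on a neighborhood of $\hat m(\Delta)$ in $S$ such that $r=\rho|b_0b_1|^{-1/3}+O(\rho^2)$, $\hat m(t)=(0,\int_{\theta^-}^t\omega\,dt,0)$ for $t\in\Delta$, and*
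$$\iota_i(r,\varphi,z)=(-r,\ \varphi+\eta_ir,\ z)+O(r^\infty),\qquad i=0,1. \tag{17}$$
*On $\Sigma$ we have*
$$\omega\,\partial_\varphi=X,\qquad\omega\,\partial_r=\tfrac12X-\alpha X_1 . \tag{18}$$

*Proof. Step 1: the leading terms.* Take flow-box coordinates $(\varphi,z)$ for $X/\omega$ on $\Sigma$. They exist along the whole arc because $Xt=1$. Extend them to $S$, and put $r=\rho|b_0b_1|^{-1/3}$. Since $b_0=\kappa\alpha$ and $b_1=-\kappa(1-\alpha)$, (16) yields
$$h_0=-2(1-\alpha)r/\omega+O(r^2),\qquad h_1=2\alpha r/\omega+O(r^2), \tag{19}$$
and
$$r\circ\iota_i=-r\Big(1+\frac{2\rho\,X_ib_{1-i}}{3b_0b_1}+O(\rho^2)\Big).$$

The Jacobi identity gives $[X_0,X_1]=[X_0,\vec\sigma]=\vec\rho$. Hence $X_0b_1-X_1b_0=\vec\rho\,\rho=0$. It follows that $r\circ\iota_i=-r+c\,r^2+O(r^3)$ with the *same* function $c(\varphi,z)$ for both $i$. Replacing $r$ by $r-cr^2/2$, we obtain $r\circ\iota_i=-r+O(r^3)$.

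If $F$ is one of the coordinates $\varphi,z$, then $F\circ\iota_i-F=c_ir+O(r^2)$ with functions $c_i(\varphi,z)$. By (19), $c_1-c_0=2XF/\omega=2\partial_\varphi F$. Replacing $F$ by $F+(c_0+c_1)r/4$, we arrive at
$$\iota_i(r,\varphi,z)=\big(-r+O(r^3),\ \varphi+\eta_ir+O(r^2),\ z+O(r^2)\big).$$

*Step 2: the higher terms.* Keep these coordinates fixed. For odd $k\ge3$ and $P=r^{k-1}P_1(\varphi,z)+r^kP_2(\varphi,z)$ we have
$$P\circ\iota_i-P=r^k(\eta_i\partial_\varphi P_1-2P_2)+O(r^{k+1}). \tag{20}$$
Suppose that the defects $d_i=F\circ\iota_i-F$ of a function $F$ have the form $c_i(\varphi,z)r^k+O(r^{k+1})$ with $k\ge2$. Since $d_i\circ\iota_i=-d_i$, both $c_i$ vanish if $k$ is even. If $k$ is odd, (20) shows that we remove them by adding to $F$ a function $P$ with
$$\partial_\varphi P_1=(c_0-c_1)/2,\qquad P_2=(c_0+c_1)/4 .$$
These equations are solvable on the whole flow box. Induction and Borel's lemma give a corrected function with defects $O(r^\infty)$.

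Applied to $F=r^2$, whose defects are $O(r^4)$, this produces a function $r^2+O(r^4)$. Its smooth square root $\tilde r=r+O(r^3)$ satisfies $\tilde r\circ\iota_i=-\tilde r+O(r^\infty)$. Next apply the procedure to the components of $z$. Finally apply it to $F=\varphi$ with the defects $d_i=F\circ\iota_i-F-\eta_i\tilde r$, which satisfy $d_i\circ\iota_i=-d_i+O(r^\infty)$. The corrections of $\varphi$ and $z$ are $O(r^2)$, so the new functions are coordinates, and (17) holds.

The first relation in (18) holds by construction. Comparing the terms of order $r$ in $\iota_1(m)-m$ by (17) and (19) gives $\partial_\varphi-2\partial_r=2\alpha X_1/\omega$. This is the second relation. ■

### 4.3. Chains

A *chain* is a continuous curve $m(t)$, $t\in W$, that follows $X_0,X_1,X_0,\dots$ in turn, ends with $X_e$, and has all its switching points $m_1,\dots,m_N$ in $S$. By (8), the last condition is stationarity with respect to the switching times.

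We parametrize chains by $\nu=(\varphi^-,\varphi^+,z)\in\mathbb R^{2n}$ near $\hat\nu=(0,A,0)$, through the linear bijection
$$m_1=(\varrho,\ \varphi^-+\varrho/2,\ z),\qquad\varrho=(\varphi^+-\varphi^-)/N . \tag{21}$$
The *limit chain* with parameter $\nu$ follows $X_0$ up to $(0,\varphi^-,z)$, then $X$ up to $(0,\varphi^+,z)$, and then $X_e$. For $\nu=\hat\nu$ it is $\hat m$.

**Proposition 4.2** *(a) For $\nu$ near $\hat\nu$ and large $N\equiv e\pmod2$ there is a chain with first switching point (21) and with*
$$m_k=\big((-1)^{k-1}\varrho,\ \varphi^-+(k-\tfrac12)\varrho,\ z\big)+O(N^{-\infty}),\qquad k=1,\dots,N. \tag{22}$$
*It tends uniformly to $\hat m$ as $\nu\to\hat\nu$ and $N\to\infty$. Its values $(x,\psi)$ at the two ends of $W$ are*
$$Y^\pm(\nu,N^{-2})+O(N^{-\infty}). \tag{23}$$
*Here the $Y^\pm$ are smooth near $(\hat\nu,0)$, and $Y^\pm(\nu,0)$ are the end values of the limit chain. The remainders are uniform in $k$ and $\nu$, together with their first derivatives in $\nu$.*

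*(b) If a sequence of chains tends uniformly to $\hat m$, then eventually they are the chains of part (a), with $N\to\infty$ and $\nu\to\hat\nu$.*

*Proof.* Put $m_{k+1}=\iota_1(m_k)$ for odd $k$ and $m_{k+1}=\iota_0(m_k)$ for even $k$. For small $\varepsilon>0$ use the coordinate $R=(-1)^{k-1}r/\varepsilon$ at the $k$-th point. By (17), for bounded $R$ every step has the form
$$(R,\varphi,z)\mapsto(R,\varphi+\varepsilon R,z)+O(\varepsilon^\infty)\quad\text{in }C^1 .$$
The linear part has norm at most $1+\varepsilon$. By the discrete Gronwall inequality, a composition of $O(1/\varepsilon)$ steps differs from that of the linear parts by $O(\varepsilon^\infty)$ in $C^1$, as long as the points stay in the coordinate box.

(a) The choice $\varepsilon=1/N$ gives (22). By (19), all intermediate arcs have positive length $O(1/N)$. So we obtain a chain, and it is close to $\hat m$.

Let $\pi^-(m)$ be the value at the left end of $W$ of the $X_0$-trajectory through $m$. Let $\pi^+(m)$ be the value at the right end of the $X_e$-trajectory through $m$. Up to $O(N^{-\infty})$, the end values of the chain are
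$$\pi^-(\varrho,\varphi^-+\varrho/2,z)\qquad\text{and}\qquad\pi^+(\eta_e\varrho,\varphi^+-\varrho/2,z).$$
We have $\pi^-\circ\iota_0=\pi^-$ and $\pi^+\circ\iota_e=\pi^+$. By (17), both expressions are therefore even in $\varrho$ up to $O(\varrho^\infty)$. By Borel's lemma they are, up to $O(\varrho^\infty)$, smooth functions of $\nu$ and $\varrho^2=(\varphi^+-\varphi^-)^2N^{-2}$. This proves (23).

(b) Since $\hat\sigma\ne0$ on $W\setminus\Delta$, all switching times approach $\Delta$. At times approaching $\Delta$, we have $\rho\to0$, whereas $|\dot\rho|=|b_i|$ is bounded below. Hence the first and last switching times tend to $\theta^-$ and $\theta^+$, and the lengths of the intermediate arcs tend to zero. Consecutive switching points are then related by the involutions, and $0<\varrho:=r(m_1)\to0$.

Apply the estimate above with $\varepsilon=\varrho$. During the first $(A+1)/\varrho$ steps, $\varphi$ gains $\varrho(1+o(1))$ per step. Its gain along any part of the chain is at most $A+o(1)$. Thus the estimate covers all steps, and $N\varrho\to A$. Since $m_1\to(0,0,0)$, the parameter defined by (21) tends to $\hat\nu$. ■

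On an intermediate $X_1$-arc, $\sigma$ is strictly concave and vanishes at both ends, so $\sigma>0$ inside. Likewise $\sigma<0$ inside an intermediate $X_0$-arc. Thus the control *maximizes* $H$ on the edge, and $D^k(H)=-|\rho(m_k)|<0$ at all $N$ switchings.

## 5. Lagrange multipliers and the shooting equation

### 5.1. The shooting function

For $j\in\mathcal B$ we consider chains with one switching. Their parameter $\nu_j\in\mathbb R^{2n}$ consists of local coordinates of the switching point in $\{\sigma_j=0\}$. Their end values are smooth in $\nu_j$, and they serve as their own limit chains.

Put $q=(\nu_1,\dots,\nu_s,\beta)$, with reference value $\hat q$. For $N\in\mathcal N$ with $\underline N$ large, take on each window the chain with parameter $\nu_j$ and $N_j$ switchings. Let $\mathcal F_N(q,c)$ consist of

- the jumps of $(x,\psi)$ at $t_1,\dots,t_{s-1}$,
- the residuals $\psi(0)+l_{x_0}$ and $\psi(T)-l_{x_1}$,
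- the residual $K(p)-c$.

Both $q$ and $\mathcal F_N$ have dimension $2ns+d(K)$, independently of $N$. By (8), each zero of $\mathcal F_N(\cdot,c)$ gives a stationary trajectory of type $N$ for $(\mathrm P_c)$. By (23),
$$\mathcal F_N(q,c)=\mathcal F(q,c,\mu_N)+O(\underline N^{-\infty})\ \text{ in }C^1,\qquad\mu_N=(N_j^{-2})_{j\in\mathcal S}. \tag{24}$$
Here $\mathcal F$ is smooth, $\mathcal F(\cdot,\cdot,0)$ is formed with the limit chains, and $\mathcal F(\hat q,0,0)=0$.

### 5.2. Convergence of the multipliers

**Proposition 5.1** *Let $\mathcal T^k$ be stationary bang–bang trajectories for problems $(\mathrm P_{c_k})$, with $x^k\to\hat x$ uniformly. For large $k$, $\mathcal T^k$ is normal, has a type $N^k$, and is given by a zero $q^k$ of $\mathcal F_{N^k}(\cdot,c_k)$. Moreover, $\underline N^k\to\infty$ and $q^k\to\hat q$. The same holds if stationarity is assumed only with the switchings located at the points $t_j$, if any, kept fixed.*

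*Proof.* We have $u^k\to\hat u$ weakly\*. Choose any multipliers $(\beta_0^k,\beta^k)$ of unit length with $\beta_0^k\ge0$. By (8), the function $\mathcal H^k(t)=H(t,x^k,\psi^k,u^k)$ is continuous inside each window. Its derivative $H_t$ is uniformly bounded.

Along a subsequence, $(\beta_0^k,\beta^k)\to(\beta_0,\beta)$, and $\psi^k\to\psi$ and $\mathcal H^k\to\mathcal H$ uniformly on each window. The limit $\psi$ satisfies (2) along $\hat{\mathcal T}$ with $l=\beta_0J+\beta K$. We may also assume that the indicator function of $\{u^k=v\}$ converges weakly\* to some $\lambda_v$, for each vertex $v$. Then
$$\hat u=\sum_v\lambda_vv,\qquad\lambda_v\cdot\big(H(t,\hat x,\psi,v)-\mathcal H\big)=0\quad\text{a.e.}$$
Since an edge is a face of $U$, on $W_j$ we have $\lambda_{v^1}=\hat\alpha$ and $\lambda_{v^0}=1-\hat\alpha$. Hence $\psi\hat g=0$ on $\Delta_j$. For $j\in\mathcal S$ this holds because both weights are positive, and for $j\in\mathcal B$ because $\mathcal H$ is continuous at $\theta_j$.

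It follows that $(\psi-\beta_0\hat\psi)\bar x$ is constant for every smooth variation. Thus $(\beta-\beta_0\hat\beta)K'\bar p=0$. By (A4), $\beta=\beta_0\hat\beta$, and so $\beta_0>0$. Since the multipliers were arbitrary, $\mathcal T^k$ is normal for large $k$. With the normalization $\beta_0^k=1$ we get $\beta^k\to\hat\beta$, $\psi^k\to\hat\psi$, and
$$H(\hat m(t),u^k(t))-\min_UH(\hat m(t),\cdot)\to0\quad\text{uniformly}.$$

By (A1), for large $k$ the control $u^k$ takes only the values $v_j^0,v_j^1$ on $W_j$, and it equals $\hat u$ outside any given neighborhood of $\bigcup\Delta_j$. In particular, it does not switch at the $t_j$. On each window we thus have chains tending to $\hat m$. For $j\in\mathcal B$, (A2) gives $\dot\sigma<0$ near $\theta_j$, so there is exactly one switching. For $j\in\mathcal S$ we apply Proposition 4.2(b). ■

### 5.3. The linearized limit equation

**Proposition 5.2** *To every solution $(\bar q,\bar c)$ of $\mathcal F_q\bar q+\mathcal F_c\bar c=0$ at $(\hat q,0,0)$ there corresponds, linearly, an element $\bar x\in\mathcal Z$ such that*
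$$K'\bar p=\bar c,\qquad\Omega(\bar x,\tilde x)=-\bar\beta K'\tilde p\quad\text{for all }\tilde x\in\mathcal Z, \tag{25}$$
*where $\Omega(\cdot,\cdot)$ is the associated bilinear form. If $\operatorname{nul}\Omega=0$, then $\mathcal F_q(\hat q,0,0)$ is invertible.*

*Proof.* Let $(\bar x,\bar\psi)$ be the derivative of the limit chains in the direction $\bar q$. It is continuous at the $t_j$. By (10), $\bar\psi$ is continuous everywhere, and
$$\dot{\bar x}=f_x\bar x+\bar\alpha\hat g,\qquad-\dot{\bar\psi}=\bar\psi f_x+\bar x^TH_{xx},$$
where $\bar\alpha$ is the variation of the singular control and vanishes on the bang arcs. At a switching or junction time with variation $\bar\theta$, the function $\bar x$ jumps by $-[\hat\alpha]\hat g\,\bar\theta$. Hence $\bar x\in\mathcal Z$, by Proposition 3.2.

Linearizing $\sigma=0$ gives $\bar\psi\hat g=0$ on the singular arcs, and $\bar\psi\hat g=-D^j(H)\bar\xi_j$ at $\theta_j$ for $j\in\mathcal B$. For a smooth variation $\tilde x$, integration of $\frac d{dt}(\bar\psi\tilde x)$ therefore yields
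$$\bar\psi\tilde x\big|_0^T=-\int_0^T\langle H_{xx}\bar x,\tilde x\rangle dt-\sum_{j\in\mathcal B}D^j(H)\bar\xi_j\tilde\xi_j .$$
By the linearized transversality conditions, the left side equals $\langle l_{pp}\bar p,\tilde p\rangle+\bar\beta K'\tilde p$. With (11) and density, this proves (25).

Let $\operatorname{nul}\Omega=0$ and $\bar c=0$. Then (25) gives $\bar x=0$, and (A4) gives $\bar\beta=0$. Hence $\bar\psi=0$. Since all jumps $[\hat\alpha]$ are nonzero, all $\bar\theta$ vanish. The switching and junction points thus have zero variation, so $\bar q=0$. ■

### 5.4. Solution of the shooting equation

**Proposition 5.3** *Let $\operatorname{nul}\Omega=0$. There are a neighborhood $\mathcal V$ of $\hat q$ and numbers $c_0>0$ and $N_0$ such that, for $|c|<c_0$ and $\underline N\ge N_0$, the function $\mathcal F_N(\cdot,c)$ has exactly one zero $q_N(c)$ in $\mathcal V$. It satisfies*
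$$q_N(c)=q(c,\mu_N)+O(\underline N^{-\infty})\quad\text{in }C^1\text{ with respect to }c, \tag{26}$$
*where $q(c,\mu)$ is smooth and $q(0,0)=\hat q$. The corresponding trajectory $\mathcal T_N(c)$ is normal, and $\Omega_{\mathcal T_N(c)}$ is nondegenerate.*

*Proof.* By Proposition 5.2 and the implicit function theorem, $\mathcal F=0$ has a smooth solution $q(c,\mu)$. By (24), the map $q\mapsto q-\mathcal F_q(\hat q,0,0)^{-1}\mathcal F_N(q,c)$ is a contraction of a fixed ball $\mathcal V$, uniformly for small $c$ and large $\underline N$. This gives existence, uniqueness, a uniform bound for $(\partial_q\mathcal F_N)^{-1}$, and (26).

Fix $N$ and $c$, and let $(\bar\zeta,\bar\beta)$ solve
$$\bar\zeta^TL_{\zeta\zeta}+\bar\beta\mathcal G'=0,\qquad\mathcal G'\bar\zeta=0 .$$
The last two assertions follow if we show that $(\bar\zeta,\bar\beta)=0$. Consider the state and the adjoint function belonging to $(\zeta,\beta)+\epsilon(\bar\zeta,\bar\beta)$, with $\psi(T)=l_{x_1}$. By (8), the residuals $K-c$ and $\psi(0)+l_{x_0}$ are $O(\epsilon^2)$, and so are the values of $\sigma$ at all switchings.

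At these switchings $\dot\sigma=\rho\ne0$. On each window we can therefore correct the switching times by $O(\epsilon^2)$ and obtain an exact chain with the same left end value. The parameters $q^\epsilon$ of these chains satisfy $\mathcal F_N(q^\epsilon,c)=O(\epsilon^2)$. Hence $q^\epsilon=q_N(c)+O(\epsilon^2)$. Since $\zeta$ and $\beta$ are smooth functions of $q$, we get $(\bar\zeta,\bar\beta)=0$. ■

## 6. Classification of the stationary bang–bang trajectories

In the next theorem, $\alpha(t)$ and $\omega(t)$ denote the values along a singular arc, continued smoothly beyond its ends.

**Theorem 6.1** *Let (A1)–(A4) hold, let $\operatorname{nul}\Omega=0$, and let $\delta>0$ be sufficiently small. Every stationary bang–bang trajectory with $\|x-\hat x\|_\infty<\delta$ has a type $N\in\mathcal N$. There is at most one such trajectory of each type, and for large $\underline N$ there is exactly one, $\mathcal T_N$. It has the following properties.*

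*(a) We have $\|x_N-\hat x\|_\infty=O(\underline N^{-1})$. Up to $O(\underline N^{-\infty})$, the endpoints $p_N$, the multiplier $\beta_N$ and the switching times in the windows $W_j$, $j\in\mathcal B$, are smooth functions of $\mu_N=(N_j^{-2})_{j\in\mathcal S}$. At $\mu=0$ these functions take the reference values.*

*(b) For $j\in\mathcal S$, the $k$-th switching time $\tau_k$ in $W_j$ satisfies, uniformly in $k$,*
$$\int_{\theta_j^-}^{\tau_k}\omega\,dt=\frac{A_j}{N_j}(k-\alpha_k)+O(\underline N^{-2}),\qquad\alpha_k=\begin{cases}\alpha(\tau_k),&k\text{ odd},\\1-\alpha(\tau_k),&k\text{ even}.\end{cases} \tag{27}$$

*(c) The cost has a complete asymptotic expansion in powers of the $N_j^{-2}$, beginning with*
$$J(p_N)=J(\hat p)+\sum_{j\in\mathcal S}\frac{A_j^3}{6N_j^2}+O(\underline N^{-4}). \tag{28}$$

*Proof.* By Proposition 5.1, for small $\delta$ every stationary trajectory in question is given by a zero $q\in\mathcal V$ of some $\mathcal F_N(\cdot,0)$ with $\underline N\ge N_0$. It therefore equals $\mathcal T_N:=\mathcal T_N(0)$. Conversely, $x_N\to\hat x$ as $\underline N\to\infty$, by Proposition 4.2(a). The smooth dependence in (a) follows from (23) and (26).

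Put $\varepsilon=1/\underline N$. Since $q_N=\hat q+O(\varepsilon^2)$, (22) gives
$$m_k=\big((-1)^{k-1}A_j/N_j,\ (k-\tfrac12)A_j/N_j,\ 0\big)+O(\varepsilon^2).$$
By (18), $\omega\,\partial_rt=\frac12-\alpha$ on $\Sigma$. Hence the time $t$ of a point $(r,\varphi,z)$ satisfies
$$\int_{\theta^-_j}^t\omega\,dt=\varphi+(\tfrac12-\alpha)r+O(r^2+|z|).$$
This proves (27).

It remains to estimate $\delta x=x_N-\hat x$ and the cost. Outside the singular arcs, $u_N\neq\hat u$ only within distance $O(\varepsilon^2)$ of the $\Delta_j$, by (26) and (27). Also $\delta x(t_j)=O(\varepsilon^2)$. Thus $\delta x=O(\varepsilon^2)$ outside the singular arcs, and $E=O(\varepsilon^4)$.

On a singular arc, every $t$ is within $O(\varepsilon)$ of a switching time. The vectors $\partial_r$, $\partial_\varphi$, $X_0$, $X_1$ all lie in the span of $X$ and $G$, by (18). Hence $m_N(t)-\hat m(t)$ is $O(\varepsilon)$ and lies in this span up to $O(\varepsilon^2)$. Its time component vanishes, while $Xt=1$ and $Gt=0$. Therefore
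$$m_N(t)=\hat m(t)+y(t)G+O(\varepsilon^2),\qquad y=O(\varepsilon),\qquad\rho(m_N(t))=-\kappa y+O(\varepsilon^2).$$
This completes (a). By (10), it also gives $\langle H_{xx}\delta x,\delta x\rangle=\rho^2/\kappa+O(\varepsilon^3)$.

Between consecutive switchings, $\rho$ is affine in $t$ up to $O(\varepsilon^2)$ and runs between the values $\pm(A_j/N_j)|b_0b_1|^{1/3}$. Since $|b_0b_1|^{2/3}=\kappa\omega$, the mean of $\rho^2/\kappa$ over such an arc is $\frac13(A_j/N_j)^2\omega+O(\varepsilon^3)$. The two end pieces of $\Delta_j$ contribute $O(\varepsilon^3)$ to the integral. Now (14) gives (28) with the remainder $O(\varepsilon^3)$. By (a), the cost is a smooth function of $\mu_N$ up to $O(\varepsilon^\infty)$. We have just identified its linear part, so the remainder is $O(\varepsilon^4)$. ■

## 7. The induced problems in the coercive case

Let $\Omega$ be coercive. By Proposition 3.3 there is $\delta_1>0$ such that $\hat{\mathcal T}$ is the only minimizer of (P) in the closed tube $\|x-\hat x\|_\infty\le\delta_1$. Since $U$ is compact and convex and $f$ is affine in $u$, the admissible states in this tube form a compact set in the uniform norm. Hence every minimizing sequence in the tube converges to $\hat x$.

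**Proposition 7.1** *If $\Omega$ is coercive, then $\Omega_{\mathcal T_N(c)}$ is positive definite for all sufficiently large $\underline N$ and all $|c|<c_0$.*

*Proof.* Consider the admissible bang–bang trajectories in the tube with at most $N_j$ switchings in the interior of $W_j$, for every $j$. They form a compact set, which contains $\mathcal T_N$. Let $\mathcal T^*$ minimize $J$ on this set. By (28), $x^*\to\hat x$ as $\underline N\to\infty$.

In particular, $\mathcal T^*$ is interior to the tube. It is thus a local minimizer of its own induced problem, with any switchings at the points $t_j$ kept fixed. Propositions 5.1 and 5.3 show that $\mathcal T^*=\mathcal T_{N'}$ for some $N'\in\mathcal N$ with $N'_j\le N_j$ and $\underline N'$ large.

Suppose that $N'_j<N_j$ for some $j$. By parity, $N'_j\le N_j-2$. Choose a point inside an intermediate $X_1$-arc in $W_j$. There $\sigma>0$, as noted at the end of Section 4. Insert at this point an arc of length $\epsilon$ with control $v_j^0$. This changes $J+\beta_{N'}K$ by $-\sigma\epsilon+o(\epsilon)$ and $K$ by $O(\epsilon)$. By normality, $K=0$ can be restored by a change of $\zeta$ of size $O(\epsilon)$. Since $L_\zeta=0$, this affects $J+\beta_{N'}K$ only by $o(\epsilon)$. We have lowered the cost with two additional switchings, a contradiction.

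Hence $\mathcal T^*=\mathcal T_N$. So $\mathcal T_N$ is a normal local minimizer of its induced problem, and $\Omega_{\mathcal T_N}\ge0$. By Proposition 5.3, the forms $\Omega_{\mathcal T_N(c)}$ are nondegenerate and depend continuously on $c$ in the ball $|c|<c_0$. All of them are therefore positive definite. ■

The same argument identifies the best controls with a given total number of switchings. For an integer $M$, let $M'$ be the largest integer that does not exceed $M-|\mathcal B|$ and has the parity of $\sum_{j\in\mathcal S}e_j$.

**Theorem 7.1** *Let (A1)–(A4) hold, let $\Omega$ be coercive, and let $M$ be large. Among the admissible bang–bang trajectories with $\|x-\hat x\|_\infty\le\delta_1$ and at most $M$ switchings, $J$ attains its minimum. Every minimizer is a trajectory $\mathcal T_N$ with $\sum_{j\in\mathcal S}N_j=M'$. In particular, it is unique if there is only one singular arc. The minimal value is*
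$$J(\hat p)+\frac{\big(\sum_{j\in\mathcal S}A_j\big)^3}{6M'^2}+O(M^{-4}). \tag{29}$$

*Proof.* Over positive real $N_j$, $j\in\mathcal S$, with sum $M'$, the function $\sum A_j^3/N_j^2$ has the minimum $(\sum A_j)^3/M'^2$, attained for $N_j$ proportional to $A_j$. Rounding to integers of the right parities with the same sum changes it by $O(M^{-4})$. By (28), this gives a competitor with the cost (29).

As in the preceding proof, minimizers exist, each equals some $\mathcal T_N$, and none leaves two switchings unused. Its cost is at most $J(\hat p)+O(M^{-2})$, so (28) gives $1/\underline N=O(1/M)$. The lower bound in (29) now follows from (28). ■

## 8. Equivalence of the quadratic forms

### 8.1. The index theorem

We now drop all assumptions on the sign and the nullity of $\Omega$.

**Theorem 8.1** *Let (A1)–(A4) hold. There is $\delta>0$ such that every stationary bang–bang trajectory $\mathcal T$ with $\|x-\hat x\|_\infty<\delta$ is normal and satisfies*
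$$\operatorname{ind}\Omega\le\operatorname{ind}\Omega_{\mathcal T}\le\operatorname{ind}\Omega_{\mathcal T}+\operatorname{nul}\Omega_{\mathcal T}\le\operatorname{ind}\Omega+\operatorname{nul}\Omega . \tag{30}$$
*In particular, if $\operatorname{nul}\Omega=0$, then $\Omega_{\mathcal T}$ is nondegenerate and $\operatorname{ind}\Omega_{\mathcal T}=\operatorname{ind}\Omega$.*

*Proof.* Normality follows from Proposition 5.1. We reduce both forms to matrices of one fixed size.

*Step 1: additional constraints.* Take an orthonormal basis of $L^2(0,T;\mathbb R^n)$ consisting of smooth functions. For some $k$, the form $\Omega$ is coercive on the part of $\mathcal K$ orthogonal to the first $k$ of them. Otherwise there would be unit vectors tending weakly to zero with $\limsup\Omega\le0$, contrary to Proposition 3.2. Discarding functionals that are linearly dependent on $\mathcal K$, we obtain a smooth $d\times n$ matrix $\Gamma(t)$, possibly with $d=0$, such that
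$$\Pi\bar x=\int_0^T\Gamma\bar x\,dt$$
maps $\mathcal K$ onto $\mathbb R^d$ and $\Omega$ is coercive on $\mathcal K^0=\mathcal K\cap\ker\Pi$.

Add to (P) a state $x'\in\mathbb R^d$ with
$$\dot x'=\Gamma x,\qquad x'(0)=0,\qquad x'(T)-\Pi\hat x=c .$$
For $c=0$, the extended extremal, with zero new multipliers, satisfies (A1)–(A4). Its critical subspace is $\mathcal K^0$, and its quadratic form is $\Omega$. Hence Propositions 5.3 and 7.1 apply to the extended problem.

Let $\beta'_N(c)$ and $\beta'(c,\mu)$ be the components of $q_N(c)$ and $q(c,\mu)$ that multiply the last constraint. Define the $d\times d$ matrices
$$Q=-\partial_c\beta'(0,0),\qquad Q_N(c)=-\partial_c\beta'_N(c).$$
By (26),
$$Q_N(c)\to Q\qquad\text{as }c\to0,\ \underline N\to\infty . \tag{31}$$

*Step 2: reduction of $\Omega$.* Apply Proposition 5.2 to the extended problem. For every $\bar c\in\mathbb R^d$ it gives an element $\bar x\in\mathcal K$ with
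$$\Pi\bar x=\bar c,\qquad\Omega(\bar x,\tilde x)=\langle Q\bar c,\Pi\tilde x\rangle\quad\text{for all }\tilde x\in\mathcal K .$$
These elements form an $\Omega$-orthogonal complement of $\mathcal K^0$ in $\mathcal K$, on which $\Omega$ is represented by $Q$. Since $\Omega$ is positive definite on $\mathcal K^0$, the symmetric matrix $Q$ has the same index and nullity as $\Omega$.

*Step 3: reduction of $\Omega_{\mathcal T}$.* Let $\mathcal T$ be stationary for (P) and close to $\hat x$. Then it is stationary for the extended problem with $c=\Pi(x-\hat x)$ and zero new multipliers. By Propositions 5.1 and 5.3 it equals $\mathcal T_N(c)$, where $c\to0$ and $\underline N\to\infty$ as $\delta\to0$. Since the new multipliers vanish, the Hessian $L_{\zeta\zeta}$ is the same in both induced problems.

Let $\Pi'$ be the derivative of $\Pi x$ with respect to $\zeta$. By Proposition 7.1, $L_{\zeta\zeta}$ is positive definite on $\ker\mathcal G'\cap\ker\Pi'$. Differentiate the Lagrange conditions of $\mathcal T_N(c)$ in the direction $\bar c$. We obtain $\bar\zeta\in\ker\mathcal G'$ with
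$$\Pi'\bar\zeta=\bar c,\qquad\langle L_{\zeta\zeta}\bar\zeta,\tilde\zeta\rangle=\langle Q_N(c)\bar c,\Pi'\tilde\zeta\rangle\quad\text{for all }\tilde\zeta\in\ker\mathcal G' .$$
As in Step 2, $Q_N(c)$ is symmetric and has the same index and nullity as $\Omega_{\mathcal T}$. Now (30) follows from (31) and the continuity of eigenvalues. ■

This gives the equivalence of the optimality conditions.

**Theorem 8.2** *Let (A1)–(A4) hold, let $\operatorname{nul}\Omega=0$, and let $\delta>0$ be sufficiently small. The following statements are equivalent.*

*(a) The bang–singular extremal $\hat{\mathcal T}$ is a strong local minimum.*

*(b) The form $\Omega$ is coercive on $\mathcal K$.*

*(c) At least one stationary bang–bang trajectory with $\|x-\hat x\|_\infty<\delta$ satisfies the second order necessary condition $\Omega_{\mathcal T}\ge0$ of its induced problem.*

*(d) Every such trajectory satisfies the second order sufficient condition of its induced problem, that is, $\Omega_{\mathcal T}$ is positive definite.*

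*Proof.* By Propositions 3.2 and 3.3, each of (a) and (b) is equivalent to $\operatorname{ind}\Omega=0$. By Theorem 6.1 the neighborhood contains stationary bang–bang trajectories. By Theorem 8.1 their forms are all nondegenerate and have index $\operatorname{ind}\Omega$. So each of (c) and (d) is also equivalent to $\operatorname{ind}\Omega=0$. ■

### 8.2. Singular arcs at the ends of the interval

We now allow $\theta_1^-=0$ if $1\in\mathcal S$, and $\theta_s^+=T$ if $s\in\mathcal S$. This includes totally singular extremals. In these cases $\hat u$ does not determine the first vertex $v_1^0$, respectively the last vertex $v_s^{e_s}$, and we make their choice part of the type. The other definitions and assumptions of Section 2 are unchanged.

**Theorem 8.3** *In this setting Theorems 6.1, 8.1 and 8.2 remain true, with two modifications in Theorem 6.1. The smooth functions in part (a) may depend on the first and last vertices. The existence of $\mathcal T_N$ is asserted only when, in addition, $\max_jN_j\le c_*\underline N^2$, for a suitable constant $c_*>0$.*

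*Proof.* We describe the construction at $T$; the one at $0$ is symmetric. Choose $e=e_s$, and continue $\hat m$ along $X_e$ to a slightly larger time $T'$. In $J$ and $K$ replace $x(T)$ by $\Theta(x(T'))$, where $\Theta$ is the flow of $f(\cdot,\cdot,v_s^e)$ from $T'$ back to $T$.

At $T$ we have $\sigma=\dot\sigma=0$, and on the added arc $\ddot\sigma=b_e$. By (A3), $v_s^e$ is the only minimizer of $H$ on $(T,T']$. So the prolonged extremal satisfies (2) and (A1)–(A4) in their original form. The smooth variations of the two problems correspond to each other, with equivalent norms. By (9) they have the same $\Omega$.

A trajectory of (P), continued with the control $v_s^e$, has the same values of $J$ and $K$ in the prolonged problem. If it is bang–bang and ends with $v_s^e$, it also has the same induced problem. The multiplier argument in the proof of Proposition 5.1 applies to (P) unchanged. It shows that stationary bang–bang trajectories near $\hat x$ take only the values $v_j^0,v_j^1$ on $W_j$. Each of them thus extends to a stationary trajectory of one of at most four prolonged problems. This gives Theorem 8.1 and the classification and uniqueness in Theorem 6.1.

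Conversely, the trajectory $\mathcal T_N$ of a prolonged problem restricts to one of (P) if all its switchings lie in $(0,T)$. By (27), its last switching time $\tau$ satisfies
$$\int_\tau^T\omega\,dt\ge\frac{A_s}{N_s}\min\{\alpha(\tau),1-\alpha(\tau)\}-C\underline N^{-2}.$$
This is positive if $N_s\le c_*\underline N^2$ with $c_*$ small. The first switching is treated in the same way. This gives existence and the asymptotic formulas.

Finally, the sufficiency part of Proposition 3.3 is inherited from a prolonged problem, and the proof of the necessity part is unchanged. Theorem 8.2 follows as before. ■

### 8.3. Two examples

First, minimize $\frac12\int_0^T(x_1^2-x_2^2)\,dt$ subject to $\dot x_1=u$, $\dot x_2=x_1$ and $|u|\le1$, with both components vanishing at $0$ and $T$. The zero trajectory is totally singular, with $\kappa=4$ and $\alpha=\frac12$. Its form is $\int_0^T(\dot{\bar x}_2^2-\bar x_2^2)\,dt$ on $H^1_0(0,T)$.

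Let $T/\pi$ not be an integer. For each large $N$ and each initial value $u=\pm1$, there is exactly one stationary trajectory near zero with $N$ switchings. Its cost is $T^3/(24N^2)+O(N^{-4})$, and its Hessian has index $\lfloor T/\pi\rfloor$. The induced problem thus counts the conjugate points of the singular arc.

Second, let $\lambda$ be a free constant state, and minimize
$$\lambda^3+\tfrac12(1-\lambda)\int_0^1x^2dt,\qquad\dot x=u,\quad|u|\le1,\quad x(0)=x(1)=0 .$$
The extremal $x=0$, $\lambda=0$ has $\operatorname{ind}\Omega=0$ and $\operatorname{nul}\Omega=1$, and it is not a local minimum. For a bang–bang control starting with $u=1$, put $a_k=(-1)^{k-1}x(\tau_k)$. The induced problem is to minimize $\lambda^3+\frac13(1-\lambda)\sum a_k^3$ subject to $2\sum a_k=1$.

Its stationary points near the extremal are given by $a_k=1/(2N)$ and $3\lambda^2=1/(24N^2)$. There are two of them, with indices $0$ and $1$. If $1-\lambda$ is replaced by $1+\lambda$, there are none. So both bounds on the index in (30) are attained, and the assumption $\operatorname{nul}\Omega=0$ cannot be omitted from Theorems 6.1 and 8.2.
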